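# A Short Proof of the Projection-Based Convexification of Spectral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be the spectral map of a finite-dimensional Fan–Theobald–von Neumann system, with range $\mathcal K$. Zhao described the closed convex hull of a spectral set $\lambda^{-1}(\mathcal C)$ through the projection of a convex set. We prove this description directly from the two axioms of the system, with one use of the separation theorem. The projection equals the closed convex hull when $\mathcal C\cap\mathcal K$ is nonempty and bounded, and equals it up to closure in the unbounded case. The original statement also asserts that boundedness can be dropped, with no closure added, when $\mathcal K$ is polyhedral. We show that this clause is false and replace it with a necessary and sufficient condition.

## 1 Introduction

Throughout, $\mathbb E$ is a finite-dimensional real inner-product space and $\mathcal K\subseteq\mathbb R^n$ is a nonempty closed convex cone. A *spectral map* is a map $\lambda:\mathbb E\to\mathcal K$ with two properties:

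- **(P1)** $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$ whenever $x,y\in\mathbb E$.
- **(P2)** Given $\mu\in\mathcal K$ and $y\in\mathbb E$, some $x\in\mathbb E$ has $\lambda(x)=\mu$ and $\langle x,y\rangle=\langle\mu,\lambda(y)\rangle$.

The triple $(\mathbb E,\mathbb R^n,\lambda)$ is then a Fan–Theobald–von Neumann (FTvN) system, a notion due to Gowda [Gow19] and developed in [GJ23; JG24]. Eigenvalue maps and singular-value maps are examples. So are the maps arising from normal decomposition systems [Lew96] and from complete isometric hyperbolic polynomials [Bau01].

Fix a set $\mathcal C\subseteq\mathbb R^n$ that is *feasible*, meaning that it meets $\mathcal K$, and put
$$\mathcal A:=\mathcal C\cap\mathcal K,\qquad \mathcal S:=\lambda^{-1}(\mathcal C)=\lambda^{-1}(\mathcal A).$$
Convex relaxations of the constraint $x\in\mathcal S$ call for a description of $\operatorname{clconv}\mathcal S$, the closed convex hull of the *spectral set* $\mathcal S$. The candidates are the projections
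$$\mathcal P_{\mathcal D}:=\{x\in\mathbb E:\ \exists\,\mu\in\mathcal D\ \text{ s.t. }\ \lambda(x)-\mu\in\mathcal K^\circ\},\qquad \mathcal D\subseteq\mathbb R^n,$$
where $\mathcal K^\circ:=\{w:\langle w,\nu\rangle\le0\ \ \forall\,\nu\in\mathcal K\}$.

### 1.1 Existing Results

Descriptions of this kind were obtained by Kim, Tawarmalani and Richard [KTR22] for permutation- and sign-invariant sets, and by Sanyal and Saunderson [SS20, Theorem 4.2] for symmetric matrices.

For a general spectral map, the main theorem of Zhao's talk [Zha24a, Theorem 1] assumes that $\mathcal C$ is closed and convex, that $\mathcal C\cap\operatorname{ri}\mathcal K$ is nonempty and bounded, and that $\mathcal C$ meets $\mathcal K\cap(-\mathcal K)$. Its conclusion is
$$\operatorname{clconv}\mathcal S=\mathcal P_{\mathcal C\cap\mathcal K}.\tag{PC$_0$}$$
A final clause drops the assumptions on $\mathcal C\cap\operatorname{ri}\mathcal K$ when $\mathcal K$ is polyhedral. The proof computes the polar and the bipolar of $\mathcal S$ by strong duality, after a translation.

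The simplest earlier proof that we know is in Zhao's preprint [Zha24b, Theorems 3.1 and 3.2], which treats every feasible $\mathcal C$ and also describes $\operatorname{conv}\mathcal S$. It has three stages.

1. The case of one orbit,
$$\operatorname{conv}\lambda^{-1}(\mu)=\mathcal P_{\{\mu\}}\qquad(\mu\in\mathcal K),\tag{1}$$
is imported from the majorization theory of Gowda and Jeong [GJ23].
2. Convex $\mathcal A$ is handled with the positive homogeneity of $\lambda$ and the relation $\lambda(x+y)-\lambda(x)-\lambda(y)\in\mathcal K^\circ$. Closedness comes from the continuity of $\lambda$. These three facts are imported from [Gow19].
3. General $\mathcal A$ is reduced to the convex case by an equality argument for the Cauchy–Schwarz inequality and a separation argument.

### 1.2 Main Contribution

Our contribution is a simpler proof; the hull formulas are Zhao's. We write the constraint $\lambda(x)-\mu\in\mathcal K^\circ$ as a family of inequalities that are *linear in the pair* $(x,\mu)$. Convexity, closedness and both inclusions are then read off from that family.

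- Section 2 proves (PC$_0$) for closed convex $\mathcal C$ whenever $\mathcal C\cap\mathcal K$ is nonempty and bounded, which is weaker than the hypotheses above. The same argument covers nonconvex $\mathcal C$ and, up to closure, unbounded $\mathcal C$. It needs neither (1) nor the homogeneity, subadditivity, continuity or norm preservation of $\lambda$.
- Section 3 deduces the theorem for invariant sets [Zha24a, Theorem 2].
- Section 4 shows that the polyhedral clause is false as stated and gives its correct form. It also recovers the formula for $\operatorname{conv}\mathcal S$.

### 1.3 Notation

We write $\operatorname{ri}$ for the relative interior and $\sigma_{\mathcal U}(y):=\sup_{u\in\mathcal U}\langle u,y\rangle$ for the support function of a nonempty set $\mathcal U$. Note that $\sigma_{\mathcal U}=\sigma_{\operatorname{clconv}\mathcal U}$. We use the separation theorem in the following form [Roc70, Theorem 13.1]:
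$$x\in\operatorname{clconv}\mathcal U\iff\langle x,y\rangle\le\sigma_{\mathcal U}(y)\ \text{ for all }y.\tag{2}$$

## 2 First Main Result

**Theorem 2.1 (Any feasible $\mathcal C$).** *Let $\lambda$ be a spectral map, let $\mathcal C$ be feasible, and let $\mathcal D\subseteq\mathbb R^n$ satisfy*
$$\operatorname{conv}\mathcal A\subseteq\mathcal D\qquad\text{and}\qquad\sigma_{\mathcal D}\le\sigma_{\mathcal A}\ \text{ on }\mathcal K.\tag{3}$$
*Then $\operatorname{clconv}\mathcal S=\operatorname{cl}\mathcal P_{\mathcal D}$. If $\mathcal D$ is also compact, then $\operatorname{clconv}\mathcal S=\mathcal P_{\mathcal D}$.*

Every $\mathcal D$ between $\operatorname{conv}\mathcal A$ and $\operatorname{clconv}\mathcal A$ satisfies (3), so the theorem contains [Zha24a, Corollary 2]. The next statement contains Theorem 1 and Corollary 1 of [Zha24a], apart from their polyhedral clause. It needs no assumption involving $\mathcal K\cap(-\mathcal K)$.

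**Corollary 2.2 (Zhao's formula).** *Let $\mathcal C$ be feasible and $\mathcal D:=\operatorname{clconv}\mathcal A$. If $\mathcal D$ is bounded, and in particular if $\mathcal D\cap\operatorname{ri}\mathcal K$ is nonempty and bounded, then $\operatorname{clconv}\mathcal S=\mathcal P_{\mathcal D}$.*

For closed convex $\mathcal C$ we have $\mathcal D=\mathcal C\cap\mathcal K$ and $\mathcal D\cap\operatorname{ri}\mathcal K=\mathcal C\cap\operatorname{ri}\mathcal K$, so this is (PC$_0$).

*Proof.* If $\mathcal D$ is bounded, it is compact and Theorem 2.1 applies. If $a\in\mathcal D\cap\operatorname{ri}\mathcal K$, then $\frac12(a+\mathcal D)\subseteq\mathcal D\cap\operatorname{ri}\mathcal K$, because the midpoint of a point of $\operatorname{ri}\mathcal K$ and a point of $\mathcal K$ lies in $\operatorname{ri}\mathcal K$ [Roc70, Theorem 6.1]. Hence $\mathcal D$ is bounded when $\mathcal D\cap\operatorname{ri}\mathcal K$ is nonempty and bounded. ∎

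### 2.1 Proof of Theorem 2.1

**Lemma 2.3 (Linearizing the constraint).** *For $x\in\mathbb E$ and $\mu\in\mathbb R^n$,*
$$\lambda(x)-\mu\in\mathcal K^\circ\iff\langle x,y\rangle\le\langle\mu,\lambda(y)\rangle\ \text{ for all }y\in\mathbb E.$$

*Proof.* If the left side holds, (P1) gives $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle\le\langle\mu,\lambda(y)\rangle$. If the right side holds and $\nu\in\mathcal K$, (P2) gives $y$ with $\lambda(y)=\nu$ and $\langle\lambda(x),\nu\rangle=\langle x,y\rangle\le\langle\mu,\nu\rangle$. ∎

*Proof of Theorem 2.1.* By the lemma, $\mathcal G:=\{(x,\mu):\lambda(x)-\mu\in\mathcal K^\circ\}$ is the solution set of a family of linear inequalities, so it is closed and convex. The set $\mathcal P_{\operatorname{conv}\mathcal A}$ is the projection of $\mathcal G\cap(\mathbb E\times\operatorname{conv}\mathcal A)$ to $\mathbb E$, and is therefore convex. It contains $\mathcal S$ (take $\mu=\lambda(x)$). Thus
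$$\operatorname{conv}\mathcal S\subseteq\mathcal P_{\operatorname{conv}\mathcal A}\subseteq\mathcal P_{\mathcal D}.\tag{4}$$

Conversely, let $(x,\mu)\in\mathcal G$ with $\mu\in\mathcal D$. For every $y\in\mathbb E$,
$$\langle x,y\rangle\le\langle\mu,\lambda(y)\rangle\le\sup_{\alpha\in\mathcal A}\langle\alpha,\lambda(y)\rangle\le\sigma_{\mathcal S}(y).\tag{5}$$
The first inequality is the lemma and the second is (3). The third holds because, by (P2), each $\langle\alpha,\lambda(y)\rangle$ equals $\langle z,y\rangle$ for some $z\in\lambda^{-1}(\alpha)\subseteq\mathcal S$. Now (2) gives $\mathcal P_{\mathcal D}\subseteq\operatorname{clconv}\mathcal S$, and with (4) we get $\operatorname{cl}\mathcal P_{\mathcal D}=\operatorname{clconv}\mathcal S$.

Finally, let $\mathcal D$ be compact. If $x_k\to x$, where $(x_k,\mu_k)\in\mathcal G$ and $\mu_k\in\mathcal D$, then $(\mu_k)$ has a cluster point $\mu\in\mathcal D$, and $(x,\mu)\in\mathcal G$. So $\mathcal P_{\mathcal D}$ is closed. ∎

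### 2.2 Remarks

**Remark 2.4 (Origin of the ingredients).** For $\mu\in\mathcal K$, Lemma 2.3 is the support-function form of the majorization criterion of [GJ23], with no claim about convex hulls. Comparing orbits through support functions is also a standard device in group majorization.

The last inequality of (5) is one half of [Gow19, Corollary 3.3]. A chain like (5) appears in the proof of [Zha24b, Proposition 3.1]. There it is applied only to points with $\lambda(x)\in\operatorname{clconv}\mathcal A$, as part of stage 3. Joint convexity of the constraint is used in [SS20] and [Zha24b], where it is obtained by other means.

The saving here is that Lemma 2.3 makes $\mathcal G$ visibly closed and convex, while (5) is applied to all of $\mathcal P_{\mathcal D}$ at once. Neither the single orbit nor the convex case then needs separate treatment.

**Remark 2.5 (Independence from (1)).** The proof in Section 2.1 is valid word for word if $\mathbb E$ and $\mathbb R^n$ are replaced by real Hilbert spaces, with compactness meant in norm. Identity (1) can fail in that setting.

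For example, let $\lambda(x)$ be the decreasing rearrangement of $|x|$ on $\ell_2$, which satisfies (P1) and (P2) [GJ23, Example 4.11 of the arXiv version]. The point $x=(2^{-i})_{i\ge1}$ has $\lambda(x)=x$ and $\langle x,\nu\rangle\le\nu_1$ for all $\nu\in\mathcal K$, so $x\in\mathcal P_{\{e_1\}}$. But the convex hull of $\lambda^{-1}(e_1)=\{\pm e_i:i\ge1\}$ contains only finitely supported sequences.

## 3 Invariance and the Second Main Result

Following [Zha24a], call a spectral map $\gamma:\mathbb R^n\to\mathcal K$ *$\lambda$-compatible* if $\gamma\circ\lambda=\lambda$. Call a nonempty set $\mathcal C$ *$\gamma$-invariant* if $\mu\in\mathcal C$ and $\gamma(\nu)=\gamma(\mu)$ imply $\nu\in\mathcal C$. The following contains [Zha24a, Theorem 2].

**Theorem 3.1 (Invariant $\mathcal C$).** *Let $\gamma$ be a $\lambda$-compatible spectral map and let $\mathcal C$ be $\gamma$-invariant. If $\operatorname{conv}\mathcal A\subseteq\mathcal D\subseteq\operatorname{clconv}\mathcal C$, then $\operatorname{clconv}\mathcal S=\operatorname{cl}\mathcal P_{\mathcal D}$.*

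*Proof.* By (P2), $\lambda$ maps onto $\mathcal K$, so $\gamma$ fixes every point of $\mathcal K$. For $\mu\in\mathcal C$ we thus have $\gamma(\gamma(\mu))=\gamma(\mu)$, and invariance gives $\gamma(\mu)\in\mathcal A$. In particular, $\mathcal C$ is feasible. For $\nu\in\mathcal K$, property (P1) of $\gamma$ gives
$$\langle\mu,\nu\rangle\le\langle\gamma(\mu),\nu\rangle\le\sigma_{\mathcal A}(\nu).$$
Hence $\sigma_{\mathcal D}\le\sigma_{\mathcal C}\le\sigma_{\mathcal A}$ on $\mathcal K$, and Theorem 2.1 applies. ∎

## 4 An Example and Two Corollaries

### 4.1 An Example

**Example 4.1 (The polyhedral clause fails).** Let $\mathbb E=\mathbb R^2$ and $\lambda(x)=(|x_1|,|x_2|)$. Then $\mathcal K=\mathbb R^2_+$ is polyhedral and $\mathcal K^\circ=-\mathbb R^2_+$. Take
$$\mathcal C:=\Big\{\mu\in\mathbb R^2_+:\ \mu_1\le\frac{\mu_2}{1+\mu_2}\Big\}.$$
This set is closed and convex, since $t\mapsto t/(1+t)$ is continuous and concave on $[0,\infty)$. It contains $0\in\mathcal K\cap(-\mathcal K)$. So it meets every hypothesis of the polyhedral clause in Theorem 1 and Corollary 1 of [Zha24a].

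Since $t/(1+t)$ increases to $1$ without reaching it,
$$\mathcal P_{\mathcal C\cap\mathcal K}=\{x:\ |x|\le\mu\ \text{ for some }\mu\in\mathcal C\}=(-1,1)\times\mathbb R.$$
This set is not closed, so (PC$_0$) fails. By Theorem 2.1, $\operatorname{clconv}\mathcal S=[-1,1]\times\mathbb R$.

Dropping only the nonemptiness of $\mathcal C\cap\operatorname{ri}\mathcal K$ also fails. For the absolute-value map on $\mathbb R^3$, the set $\mathcal C\times\{0\}$ misses $\operatorname{ri}\mathbb R^3_+$ and gives the projection $(-1,1)\times\mathbb R\times\{0\}$.

The need for a closure in general was already observed in [Zha24b, Remark 3.2]. The set used there misses $\mathcal K\cap(-\mathcal K)$, so it does not itself contradict the clause.

### 4.2 Corollaries

The first corollary replaces the polyhedral clause. The sufficiency of a closed $\mathcal D+\mathcal K^\circ$, including the case of two polyhedra, is in [Zha24b, Theorem 3.2 and Remark 3.1]. The second corollary is the convex hull formula of [Zha24b, Theorem 3.2].

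**Corollary 4.2 (When no closure is needed).** *Let $\mathcal C$ be feasible and let $\mathcal D$ satisfy (3). Then $\operatorname{clconv}\mathcal S=\mathcal P_{\mathcal D}$ if and only if $(\mathcal D+\mathcal K^\circ)\cap\mathcal K$ is closed. In particular, (PC$_0$) holds if $\mathcal C$ and $\mathcal K$ are both polyhedral.*

**Corollary 4.3 (The convex hull).** *For every feasible $\mathcal C$, we have $\operatorname{conv}\mathcal S=\mathcal P_{\operatorname{conv}\mathcal A}$.*

Only these two statements use the following known facts. We include the argument, which comes from [Gow19; GJ23].

**Lemma 4.4.** *For all $x,y\in\mathbb E$, we have $\|\lambda(x)\|=\|x\|$ and $\|\lambda(x)-\lambda(y)\|\le\|x-y\|$. The inequality is an equality when $\langle x,y\rangle=\langle\lambda(x),\lambda(y)\rangle$.*

*Proof.* By (P1), $\|z\|\le\|\lambda(z)\|$ for all $z$. By (P2), some $z$ has $\lambda(z)=\lambda(x)$ and $\|\lambda(x)\|^2=\langle z,x\rangle\le\|\lambda(x)\|\,\|x\|$. So $\|\lambda(x)\|=\|x\|$. For the other claims, expand the squared distances and use (P1). ∎

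*Proof of Corollary 4.2.* Put $\mathcal Q:=(\mathcal D+\mathcal K^\circ)\cap\mathcal K$, so that $\mathcal P_{\mathcal D}=\lambda^{-1}(\mathcal Q)$. By Theorem 2.1, it suffices to show that $\lambda^{-1}(\mathcal Q)$ is closed exactly when $\mathcal Q$ is. If $\mathcal Q$ is closed, so is its preimage under the continuous map $\lambda$.

For the converse we argue as in [JG24, Theorem 3.1]. Suppose that $\lambda^{-1}(\mathcal Q)$ is closed, and let $\mu_k\in\mathcal Q$ converge to $\mu$. Then $\mu\in\mathcal K$, so $\mu=\lambda(x)$ for some $x$. By (P2) and Lemma 4.4, there are $x_k$ with $\lambda(x_k)=\mu_k$ and $\|x_k-x\|=\|\mu_k-\mu\|\to0$. Hence $x\in\lambda^{-1}(\mathcal Q)$, that is, $\mu\in\mathcal Q$.

If $\mathcal C$ and $\mathcal K$ are polyhedral, take $\mathcal D=\mathcal C\cap\mathcal K$. Polars, sums and finite intersections of polyhedra are polyhedra [Roc70, Section 19], so $\mathcal Q$ is closed. ∎

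*Proof of Corollary 4.3.* One inclusion is in (4). If $x\in\mathcal P_{\operatorname{conv}\mathcal A}$, then $x\in\mathcal P_{\operatorname{conv}\mathcal F}$ for some finite nonempty $\mathcal F\subseteq\mathcal A$. Theorem 2.1, with $\mathcal F$ in place of $\mathcal C$, gives $x\in\operatorname{clconv}\lambda^{-1}(\mathcal F)$. The set $\lambda^{-1}(\mathcal F)$ is compact by Lemma 4.4, and in finite dimension the convex hull of a compact set is closed [Roc70, Theorem 17.2]. Thus $x\in\operatorname{conv}\lambda^{-1}(\mathcal F)\subseteq\operatorname{conv}\mathcal S$. ∎
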